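\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Long-run optimal quarantine\\ for a cholera model with slow demography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study, on long time horizons, the optimal quarantine problem for the SIQRB cholera model of Lemos-Pai\~ao, Silva and Torres. We assume that immunity wanes, and we take the limit in which the natural death rate and the death rate in quarantine tend to zero, with the half saturation constant proportional to the population size. In this limit we determine the optimal average cost from every positive initial state. It is approached by cycles in which quarantine is applied between outbreaks and suspended during them. If the control has positive cost and the best equilibrium is endemic, these cycles beat every equilibrium, and every nearly optimal control quarantines a vanishing fraction of the cases, although its mean effort stays positive. If maximal quarantine cannot eradicate the disease, interrupting it lowers the mean prevalence. The limiting ratio of the least mean prevalence to the endemic level exceeds $1/(4-4\ln 2)\approx0.815$, and this constant is sharp. With permanent immunity, no control beats the best equilibrium in the long run, whatever the other parameters.

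\medskip
\noindent{\bf Keywords:} SIQRB cholera model, quarantine, long-run optimal control, turnpike property, slow demography, final size.

\medskip
\noindent{\bf Mathematics Subject Classification 2020:} 34E15, 49N20, 92D30.
\end{abstract}

\section{Introduction}

Cholera spreads mainly through water contaminated by \emph{Vibrio cholerae}. The bacteria shed by infected people survive for some time in the environment, and recovery gives only temporary protection. Both features appear in mathematical models of the disease \cite{Codeco,STV}, and optimal control has been used to design interventions for such models \cite{Neilan}.

Lemos-Pai\~ao, Silva and Torres \cite{LST} introduced a model in which patients recover through treatment in quarantine. They asked which quarantine schedule minimizes infections, bacteria and effort together. For six months of the 2010 outbreak in Haiti, their numerical answer is to quarantine at the maximal rate during the outbreak and to relax afterwards. Later work treats water purification \cite{Yemen} and a time delay \cite{Delay}, again through necessary conditions and simulations. With the parameters of \cite{LST}, however, the disease persists even under maximal quarantine. One would therefore like to know what is optimal in the long run.

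The natural guess is a constant quarantine rate. The cost is convex in the control, and each increase of a constant rate lowers the endemic level. Moreover, optimal trajectories on long horizons often stay near the best equilibrium. This is the turnpike property \cite{TZ}; see \cite{Melhani} for a recent epidemic example. The guess is right when immunity is permanent (Proposition~\ref{prop:perm}).

We show that it fails when immunity wanes, demography is slow and deaths in quarantine are rare, and we solve the long-run problem in this limit. The optimal average cost, over all measurable controls, is the minimum of a function of one variable built from the final size of an uncontrolled outbreak (Theorem~\ref{thm:value}). If effort is costly and the best equilibrium is endemic, the optimal schedule reverses the short-term one: the effort is spent between outbreaks, and almost no case is quarantined (Theorem~\ref{thm:structure}). Even when effort is free, permanent maximal quarantine does not minimize the prevalence, provided that it leaves the disease endemic. We find the sharp bound for the gain (Theorem~\ref{thm:paradox}). We know of no earlier solution of the long-run problem for this model.

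The closest earlier ideas are the following. Sheffield \cite{Sheffield} showed that, in a low-prevalence SEIR model, steady policies are the worst for a certain measure of activity. Our gain has a related source, the concavity of the growth rate in the transmission level. Here that level is set by the susceptibles, and it can only be made to fluctuate through the epidemic itself. Jard\'on-Kojakhmetov, Kuehn, Pugliese and Sensi \cite{JKPS} describe uncontrolled epidemics with slow demography by composing a final size map with an entry--exit map \cite{DS}, and our cycles are built in the same way. Optimal control of entry--exit phenomena in planar systems is studied in \cite{BKS}. Our main task is to prove that no control does better than a single repeated cycle. For this we combine estimates on the final size with an uncrossing argument of the kind used in Aubry--Mather theory \cite{Bangert}.

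The paper is organized as follows. Section~\ref{sec:model} recalls the model and defines the limit. Section~\ref{sec:analysis} analyzes the dynamics between and during outbreaks. The optimal control problem is solved in Section~\ref{sec:ocp}, and the solution is compared with constant quarantine in Section~\ref{sec:compare}. Section~\ref{sec:conc} discusses the scope of the results.

\section{Model formulation}
\label{sec:model}

The model of \cite{LST} has susceptible, infectious, quarantined and recovered classes $S,I,Q,R$, and a bacterial concentration $B$:
\begin{equation}
\label{eq:model}
\begin{cases}
S'=\Lambda-\dfrac{\beta B}{\kappa+B}S+\omega R-\mu S,\\[2mm]
I'=\dfrac{\beta B}{\kappa+B}S-(\delta u+\alpha_1+\mu)I,\\[1mm]
Q'=\delta uI-(\varepsilon+\alpha_2+\mu)Q,\\
R'=\varepsilon Q-(\omega+\mu)R,\\
B'=\eta I-dB.
\end{cases}
\end{equation}
Here $\Lambda$ is the recruitment rate, $\beta$ the ingestion rate and $\kappa$ the half saturation constant. The rates $\mu,\alpha_1,\alpha_2$ refer to natural death, death of the infectious and death in quarantine. The rates $\delta,\varepsilon,\omega$ refer to maximal quarantine, recovery and loss of immunity, and $\eta,d$ to shedding and decay of bacteria. A control is a measurable function $u$ with values in $[0,1]$, and its cost is
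\[
J_T(u)=\int_0^T\Bigl(I+B+\frac W2u^2\Bigr)\dd t,\qquad W\ge0 .
\]
The set $\Omega$ of nonnegative states with $S+I+Q+R\le\Lambda/\mu$ and $B\le\Lambda\eta/(\mu d)$ is positively invariant. We call a state \emph{positive} if it lies in $\Omega$ and $S,I,B>0$. All initial states are assumed positive.

Write $\alpha=\alpha_1$ and
\[
(s,i,q,z)=\frac{\mu}{\Lambda}(S,I,Q,R),\qquad b=\frac{\mu d}{\Lambda\eta}B,\qquad K=\frac{\mu d}{\Lambda\eta}\kappa,\qquad k=\frac\beta K .
\]
With $g=b/(K+b)$ and $f=f(b)=\beta g=kb(1-g)$, system \eqref{eq:model} becomes
\begin{equation}
\label{eq:scaled}
\begin{aligned}
s'&=\mu(1-s)-sf+\omega z, & i'&=sf-(\alpha+\mu+\delta u)i, & b'&=d(i-b),\\
q'&=\delta ui-(\varepsilon+\alpha_2+\mu)q, & z'&=\varepsilon q-(\omega+\mu)z .
\end{aligned}
\end{equation}
We have $b\le1$, and the total population $n=s+i+q+z\le1$ satisfies
\begin{equation}
\label{eq:n}
n'=\mu(1-n)-\alpha i-\alpha_2q .
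\end{equation}

\medskip
\noindent\textbf{The slow demography limit.} We fix $\Lambda,\beta,K,\alpha,\delta,\varepsilon,\omega,\eta,d>0$ and $W\ge0$, with $k>\alpha$, and let
\[
\mu\to0,\qquad\alpha_2\to0,
\]
at any relative speed. Thus $\kappa$ is proportional to the population size $\Lambda/\mu$, while the endemic values of $I$ and $B$ stay of order one. These assumptions hold everywhere except in Section~\ref{sec:perm}. Constants $C$ and the symbols $O$ and $o$ are uniform in the control and in the initial state, unless we say otherwise. Put
\[
s_w=\frac{\alpha+\delta w}{k}\quad(0\le w\le1),\qquad c=\frac{\Lambda}{\alpha}\Bigl(1+\frac\eta d\Bigr).
\]
The condition $k>\alpha$, that is $s_0<1$, says that the disease is endemic without quarantine. The basic reproduction number $R_0$ of \cite{LST}, which corresponds to $u\equiv1$, tends to $1/s_1$.

By the equilibrium of a constant control $w$ we mean the endemic one if it exists, and the disease-free one otherwise. By \eqref{eq:scaled} and \eqref{eq:n}, its prevalence $I^*(w)$ tends to $\Lambda(1-s_w)_+/\alpha$. So the running cost of the best equilibrium tends to
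\[
v_{\rm eq}=\min_{0\le w\le1}\Bigl\{c(1-s_w)_++\frac W2w^2\Bigr\}.
\]

\section{Model analysis}
\label{sec:analysis}

\subsection{Bounds on the solutions}

\begin{lemma}
\label{lem:bounds}
For small $\mu$ and $\alpha_2$, every solution satisfies
\begin{gather}
\int_{t_1}^{t_2}(i+q+z+b)\dd t\le C\bigl(1+\mu(t_2-t_1)\bigr),\label{eq:int}\\
\mu/C\le i/b\le C\qquad(t\ge2),\label{eq:ratio}\\
\frac{J_T(u)}T=\frac1T\int_0^T\Bigl(c(1-n)+\frac W2u^2\Bigr)\dd t+O\Bigl(\alpha_2+\frac1{\mu T}\Bigr).\label{eq:cost}
\end{gather}
\end{lemma}

\begin{proof}
Integrating \eqref{eq:n} bounds $\int i$, and the equations for $q,z,b$ then give \eqref{eq:int}. This uses $\omega>0$. The same integrations give $\int b=\int i+O(1)$ and $\alpha\int i=\mu\int(1-n)+O(1+\alpha_2\mu T)$ on $[0,T]$, hence \eqref{eq:cost}. The ratio $\psi=i/b$ solves
\[
\psi'=ks(1-g)-(\alpha+\mu+\delta u-d)\psi-d\psi^2 .
\]
Thus $\psi\le C$ for $t\ge1$. Since $s'\ge\mu-(\mu+\beta)s$, we also have $s\ge\mu/C$ for $t\ge1$. Then $\psi'\ge\mu/C-C\psi$, which completes \eqref{eq:ratio}.
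\end{proof}

For $w\in[0,1]$ let $m_w=i+(\alpha+\delta w)b/d$, and let $m=m_0$. For $t\ge2$ these quantities are comparable to $b$. We have
\begin{equation}
\label{eq:m}
m_w'=k\bigl(s(1-g)-s_w\bigr)b-\bigl(\mu+\delta(u-w)\bigr)i,
\qquad\text{so}\qquad m_w'\le k(n-s_w)b\ \text{ if }u\ge w .
\end{equation}

\subsection{Growth between outbreaks}

For $s>0$, let $r(s,u)$ be the larger root of $(r+d)(r+\alpha+\delta u)=kds$. It is the growth rate of a small infection. It is also the larger eigenvalue of the symmetric matrix with diagonal $(-\alpha-\delta u,-d)$ and off-diagonal entry $\sqrt{kds}$, so
\begin{equation}
\label{eq:r}
r(s,u)=\max_{0\le\theta\le1}\Bigl\{2\sqrt{\theta(1-\theta)kds}-\theta(\alpha+\delta u)-(1-\theta)d\Bigr\}.
\end{equation}
The maximizer is
\[
\theta(s,u)=\frac{r+d}{2r+d+\alpha+\delta u}\in(0,1),
\]
and $\partial_ur=-\delta\theta$. The function $r$ is smooth and has the sign of $s-s_u$. It is strictly increasing and strictly concave in $s$, and by \eqref{eq:r} it is convex in $u$ and in $\sqrt s$.

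We call a solution of $\sigma'=\mu(1-\sigma)$ an \emph{ascent}.

\begin{lemma}
\label{lem:growth}
Let $\sigma$ be an ascent on $[t_1,t_2]$, where $t_1\ge2$, with values in a fixed compact subset of $(0,1]$. Let $U$ be a Lipschitz function with values in $[0,1]$, and put $\hat u=U(\sigma)$, $\hat\theta=\theta(\sigma,\hat u)$ and
\[
\mathcal R=\int_{t_1}^{t_2}\bigl(|s-\sigma|+b+\mu\bigr)\dd t+|\ln\mu|\bigl(1+\mu(t_2-t_1)\bigr).
\]
Then, for every control $u$,
\begin{equation}
\label{eq:G1}
\ln\frac{b(t_2)}{b(t_1)}\ge\int_{t_1}^{t_2}\bigl(r(\sigma,\hat u)-\delta\hat\theta(u-\hat u)\bigr)\dd t-C\mathcal R .
\end{equation}
If $u=\hat u$, then
\begin{equation}
\label{eq:G2}
\ln\frac{b(t_2)}{b(t_1)}=\int_{t_1}^{t_2}r(\sigma,\hat u)\dd t+O(\mathcal R).
\end{equation}
The constants depend on $U$ only through its Lipschitz constant.
\end{lemma}

\begin{proof}
By the inequality between arithmetic and geometric means,
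\[
\bigl(\hat\theta\ln i+(1-\hat\theta)\ln b\bigr)'\ge\hat\theta'\ln\frac ib+2\sqrt{\hat\theta(1-\hat\theta)kds(1-g)}-\hat\theta(\alpha+\mu+\delta u)-(1-\hat\theta)d .
\]
Here $\hat\theta'=O(\mu)$, $\ln(i/b)=O(|\ln\mu|)$ and $\sqrt{s(1-g)}=\sqrt\sigma+O(|s-\sigma|+b)$. Integration gives \eqref{eq:G1}.

If $u=\hat u$, let $\chi=(r(\sigma,\hat u)+\alpha+\delta\hat u)/d$, which lies between two positive constants. Then
\[
(i+\chi b)'=r(\sigma,\hat u)(i+\chi b)-\mu i+\bigl(ks(1-g)-k\sigma+\chi'\bigr)b .
\]
Since $i+\chi b$ is comparable to $b$, this gives \eqref{eq:G2}.
\end{proof}

\subsection{Final size of an uncontrolled outbreak}

Setting $\mu=u=q=z=0$ gives the outbreak system
\begin{equation}
\label{eq:fast}
n'=-\alpha i,\qquad i'=(n-i)f-\alpha i,\qquad b'=d(i-b)
\end{equation}
on $\mathcal D=\{n>i>0,\ b>0\}$. Here $s=n-i$ satisfies $s'=-sf$, and we allow $n>1$.

\begin{lemma}
\label{lem:phi}
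Every solution of \eqref{eq:fast} tends to a point $(\varphi,0,0)$ with $0<\varphi<\min\{s_0,s(0)\}$. As a function of the initial point $(n,i,b)\in\mathcal D$, the limit $\varphi$ is of class $C^1$, with $\varphi_i<0$ and $\varphi_b<0$.
\end{lemma}

\begin{proof}
The functions $i$ and $b$ are integrable and tend to zero, so $s$ decreases to a limit $\varphi>0$. If $\varphi\ge s_0$, then \eqref{eq:m} gives $(\ln m)'\ge-dg$. As $g$ is integrable, this contradicts $m\to0$.

The equilibria $(x,0,0)$ with $0<x<s_0$ form a normally attracting line. The projection along its stable fibres is smooth near the line \cite{Fenichel}. This projection is $\varphi$, so $\varphi$ is $C^1$ on $\mathcal D$. Along a solution, put $\lambda=\varphi_n$, $D=-\varphi_i$ and $E=-\varphi_b$. Integrating the linearization at $(\varphi,0,0)$ shows that, as $t\to\infty$,
\begin{equation}
\label{eq:limits}
\lambda\to1,\qquad D\to\frac{s_0}{s_0-\varphi},\qquad dE\to\frac{\alpha\varphi}{s_0-\varphi}.
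\end{equation}
Because $\varphi$ is a first integral, its gradient solves the adjoint equations and is orthogonal to the vector field:
\begin{equation}
\label{eq:adj}
\begin{gathered}
\lambda'=fD,\qquad D'=-\alpha\lambda+(f+\alpha)D-dE,\qquad E'=dE-sf_bD,\\
\alpha(D-\lambda)i=sfD+dE(i-b).
\end{gathered}
\end{equation}
Eliminating $\lambda$ gives $D'=(f+sf/i)D-(db/i)E$. In reversed time, $(D,E)$ therefore solves a cooperative linear system. Both components are positive for large $t$, hence for all $t\ge0$.
\end{proof}

By monotonicity, we may define the \emph{final size map}
\[
\Phi(y)=\lim_{(i,b)\to0}\varphi(y,i,b)=\sup_{i,b}\varphi(y,i,b),\qquad y>0 .
\]

\begin{proposition}[Final size map]
\label{prop:Phi}
The map $\Phi$ is continuous, and the limit defining it is locally uniform. For $y\le s_0$ we have $\Phi(y)=y$. On $[s_0,\infty)$, the map $\Phi$ is strictly decreasing, $\sqrt y+\sqrt{\Phi(y)}$ is nondecreasing, and
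\begin{equation}
\label{eq:final}
\int_{\Phi(y)}^y\Bigl(1-\frac{s_0}s\Bigr)\dd s\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
We have $\ln(s(0)/\varphi)=\int f\le k\int b=(n(0)-\varphi)/s_0+kb(0)/d$. In the limit this gives \eqref{eq:final} for all $y>0$. Since $\Phi(y)\le\min\{y,s_0\}$, it follows that $\Phi(y)=y$ for $y\le s_0$ and that $\Phi$ is continuous at $s_0$.

Now follow the solution from $(y,h,h)$, where $y$ lies in a compact subset of $(s_0,\infty)$ and $h\to0$. Put $\rho=di/b$, $a=\alpha+\rho$ and $\gamma=\alpha dg/a$. Then
\begin{equation}
\label{eq:rho}
\rho'=kds(1-g)-\rho(a-d),\qquad m'=(s-s_0)f-\gamma m .
\end{equation}
The first equation shows that $a>d$ at all times, and that $\rho$ stays between two positive constants independent of $h$.

\emph{Strict decrease.} Let $s_0<y_1<y$. The solution meets $n=y_1$ at a point $(y_1,i_h,b_h)$. With $\xi=\ln(s(0)/s)$ as time, \eqref{eq:rho} gives $\mathrm dm/\mathrm d\xi\ge s-s_0-(d/\beta)m$. Suppose that $m\to0$ at the meeting point along a sequence $h\to0$. Then $\xi\to\ln(y/y_1)$ there, and $s-s_0\ge(y_1-s_0)/2$ at earlier times, which contradicts the differential inequality. Hence $i_h,b_h\ge h_0$ for some $h_0>0$, and $\Phi(y)\le\varphi(y_1,h_0,h_0)<\Phi(y_1)$.

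\emph{The slope.} Let $\ell=D-\lambda$. By \eqref{eq:limits} and \eqref{eq:adj}, $\ell'=\alpha\ell-dE$ and $\ell(\infty)=\varphi/(s_0-\varphi)$, so $\ell>0$. Put $\pi=\ell'/\ell$. Then $\pi<\alpha$, $\pi(\infty)=0$ and
\begin{equation}
\label{eq:D}
sfD=\ell\bigl(\pi i+(\alpha-\pi)b\bigr).
\end{equation}
Using $bf_b/f=1-g$, we obtain
\[
\pi'=\bigl(\alpha-\pi+(1-g)\rho+dg\bigr)\pi-\alpha dg .
\]
The coefficient of $\pi$ is positive and $\pi(\infty)=0$, so $\pi\ge0$. On any fixed interval $[0,t_*]$ we have $g\to0$ and $\rho\ge d$ as $h\to0$. There $\pi'\ge d\pi-\alpha dg$, so $\pi(0)\le\alpha e^{-dt_*}+o(1)$. Therefore $\pi(0)\to0$.

Let $\Gamma=\int_0^\infty\gamma\dd t$. Divide the equation for $\pi$ by $a$, integrate by parts, and use $a'\ge-\rho(a-d)$. This gives
\[
\Gamma\le\frac{\pi(0)}{a(0)}+\int_0^\infty\pi\Bigl(1+\frac{(d-\rho)_+}{a}+\frac{\rho(a-d)}{a^2}\Bigr)\dd t .
\]
The bracket is at most $2$. This is clear if $\rho\ge d$, and otherwise the bracket equals $1+\alpha d/a^2$. Consequently
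\begin{equation}
\label{eq:ell}
\ell(0)\le(1+o(1))\,e^{-\Gamma/2}\frac{\varphi}{s_0-\varphi}.
\end{equation}
Next multiply the second equation of \eqref{eq:rho} by $\exp\int_0^t\gamma$, which lies in $[1,e^\Gamma]$, and integrate. Since $f\dd t=-\mathrm ds/s$ and $m(\infty)=0$, we get
\[
\frac{(s(0)-s_0)^2}{2s(0)}\le\int_{s_0}^{s(0)}\Bigl(1-\frac{s_0}s\Bigr)\dd s\le e^\Gamma\int_\varphi^{s_0}\Bigl(\frac{s_0}s-1\Bigr)\dd s\le e^\Gamma\frac{(s_0-\varphi)^2}{2\varphi}.
\]
At $t=0$ we have $i=b$, so \eqref{eq:D} gives $D(0)\ge\ell(0)s_0/s(0)$. Combining this with the last two displays,
\[
-\varphi_n(y,h,h)=\ell(0)-D(0)\le\ell(0)\frac{s(0)-s_0}{s(0)}\le(1+o(1))\sqrt{\varphi/y}.
\]
Integrating in $y$ and letting $h\to0$ shows that $\sqrt y+\sqrt{\Phi(y)}$ is nondecreasing. In particular, $\Phi$ is locally Lipschitz on $(s_0,\infty)$, with
\begin{equation}
\label{eq:slope}
-\sqrt{\Phi(y)/y}\le\Phi'(y)\le0\quad\text{almost everywhere}.
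\end{equation}
Local uniformity of the limit follows from Dini's theorem.
\end{proof}

\section{Optimal Control Problem}
\label{sec:ocp}

\subsection{The limit problem}

For $A=[x,y]\subset(0,1)$, an ascent crosses $A$ in time $|A|/\mu$, where
\[
|A|=\ln\frac{1-x}{1-y}.
\]
We call $|A|$ the \emph{duration} of $A$, and $y-x$ its \emph{length}. The time average of a continuous function $F$ during the crossing is
\[
\av F_A=\frac1{|A|}\int_x^y\frac{F(s)}{1-s}\dd s .
\]
We set $\av F_A=F(y)$ if $x=y$ or $y=1$. The average is then continuous on $0<x\le y\le1$. Define
\begin{equation}
\label{eq:V}
V(A)=\inf\Bigl\{\bigl\langle c(1-s)+\tfrac W2U(s)^2\bigr\rangle_A:\ U\in C(A;[0,1]),\ \av{r(s,U(s))}_A\le0\Bigr\},
\end{equation}
with $\inf\emptyset=\infty$. The constraint says that the infection has no net growth during the crossing. An uncontrolled outbreak takes $y$ to $\Phi(y)$, so a cycle corresponds to the interval $M_y=[\Phi(y),y]$. Our candidate for the optimal cost is
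\begin{equation}
\label{eq:v}
v=\min_{s_0\le y\le1}V(M_y).
\end{equation}
The minimum exists because $V(M_{s_0})=c(1-s_0)$ is finite and, by the next lemma, $V$ is lower semicontinuous.

For $p\ge0$ let
\[
L_p(s)=c(1-s)+\min_{0\le u\le1}\Bigl\{\frac W2u^2+p\,r(s,u)\Bigr\}.
\]
This function is concave in $s$, strictly so if $p>0$. If $W>0$, the minimizer $u_p(s)$ is unique and is characterized by
\begin{equation}
\label{eq:up}
u_p(s)=\min\Bigl\{1,\frac{p\delta}{W}\,\theta\bigl(s,u_p(s)\bigr)\Bigr\}.
\end{equation}
By strong convexity it is locally Lipschitz in $(p,s)$. If $W=0$ we take $u_p\equiv1$. Put $r_p(s)=r(s,u_p(s))$, so that $\partial_pL_p=r_p$.

\begin{lemma}
\label{lem:dual}
Each $r_p$ is strictly increasing, and $V(A)=\sup_{p\ge0}\av{L_p}_A$. The value $V(A)$ is finite exactly when $\av{r(\cdot,1)}_A\le0$. On this set $V$ is continuous and the supremum is attained.
\end{lemma}

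\begin{proof}
The first claim is clear for $W=0$. For $W>0$ and a given value of $r$, the formula for $\theta$ is decreasing in $u$. So \eqref{eq:up} determines $u$ from $r$, and then $s$ is determined too. Hence $r_p$ is injective on $(0,\infty)$. It is continuous, negative for small $s$ and positive for large $s$, so it is increasing.

Clearly $V(A)\ge\av{L_p}_A\ge p\av{r(\cdot,1)}_A$. Thus both sides of the claimed identity are infinite if $\av{r(\cdot,1)}_A>0$. Otherwise choose $P_0$, locally uniformly in $A$, such that $u_{P_0}\equiv1$ on $A$. If $\av{r_0}_A\le0$, take $p=0$. If not, take $p\in(0,P_0]$ with $\av{r_p}_A=0$. In both cases $U=u_p$ is allowed in \eqref{eq:V} and has cost $\av{L_p}_A$. So $V(A)=\max_{0\le p\le P_0}\av{L_p}_A$, which is continuous.
\end{proof}

\begin{lemma}[Feasible cycles]
\label{lem:feasible}
For $s_0<y<1$ we have $\av{r(\cdot,0)}_{M_y}>0$. There is $\hat y\in(s_0,1]$ such that $\av{r(\cdot,1)}_{M_y}$ has the sign of $y-\hat y$ for $s_0<y<1$. Moreover, $\hat y<1$ exactly when $s_1<1$.
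\end{lemma}

\begin{proof}
Convexity in $\sqrt s$ gives
\[
r(s,0)\ge\frac{2\alpha d}{\alpha+d}\bigl(\sqrt{s/s_0}-1\bigr)\ge\frac{\alpha d}{\alpha+d}\Bigl(1-\frac{s_0}s\Bigr).
\]
The weight $1/(1-s)$ is strictly increasing, so the first claim follows from \eqref{eq:final}.

Let $F(y)=\int_{\Phi(y)}^yr(s,1)(1-s)^{-1}\dd s$. It is negative for $s_0<y\le s_1$, which settles the case $s_1\ge1$. If $s_1<1$, then $F\to\infty$ as $y\to1$, and it suffices to show that $F$ is strictly increasing near each zero $y>s_1$.

Write $x=\Phi(y)$, $r_-=-r(x,1)>0$ and $r_+=r(y,1)>0$. With $r=r(s,1)$ as variable, $kd\dd s=\Delta(s)\dd r$, where $\Delta(s)=\sqrt{(\alpha+\delta-d)^2+4kds}$. The function $\Delta(s)/(1-s)$ is strictly increasing, so $F(y)=0$ implies
\[
r_+^2\frac{\Delta(y)}{1-y}>r_-^2\frac{\Delta(x)}{1-x}.
\]
As $\Delta(x)/\Delta(y)\ge x/y$ and $1-x>1-y$, it follows that
\[
\frac{r_+}{1-y}>\sqrt{\frac xy}\,\frac{r_-}{1-x}.
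\]
By \eqref{eq:slope} and continuity, $F'>0$ almost everywhere near $y$.
\end{proof}

Call $[x,y]$ \emph{admissible} if $s_0\le y\le1$ and $\Phi(y)\le x\le y$. These intervals form a compact set. We shall also use the hypothesis
\begin{equation}
\label{eq:H}
W>0\quad\text{and}\quad s_{w_*}<1,\qquad\text{where } w_*=\min\Bigl\{1,\frac{c\delta}{kW}\Bigr\}.\tag{H}
\end{equation}
It says that effort is costly and that the best equilibrium, which is then given by $w_*$, is endemic. It holds for every $W>0$ if $s_1<1$.

\begin{lemma}
\label{lem:dom}
The minimum of $V$ over admissible intervals is $v$. Under \eqref{eq:H} we have $v<v_{\rm eq}$, and the minimizers are the intervals $M_y$ with $y$ in a compact set $Y\subset(s_0,1)$.
\end{lemma}

\begin{proof}
If $y=1$, then $V([x,y])=V(M_1)$. Let $A=[x,y]$ be admissible, with $y<1$ and $x>\Phi(y)$. Since $\av s_{M_y}<\av s_A<\av s_{M_1}$, there is $y'\in(y,1)$ such that $M=M_{y'}$ has $\av s_M=\av s_A$. Note that $M\supset A$.

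Subtract from $L_p$ the affine function that agrees with it at $x$ and $y$, or a supporting one if $x=y$. The difference is nonnegative on $A$ and nonpositive outside $A$, strictly so if $p>0$. Hence $\av{L_p}_M\le\av{L_p}_A$, strictly if $p>0$. In particular $V(M)\le V(A)$.

Suppose that $W>0$ and $V(A)<\infty$. The derivative of $\av{L_p}_M$ at $p=0$ is $\av{r(\cdot,0)}_M>0$, so the maximum is attained at some $p>0$. Thus $V(M)<V(A)$. Under \eqref{eq:H} this applies to the one-point interval $A=\{s_{w_*}\}$, for which $V(A)=v_{\rm eq}$. So $v<v_{\rm eq}$. Finally, \eqref{eq:V} gives $V(M_{s_0})\ge v_{\rm eq}$ and $V(M_1)\ge v_{\rm eq}$.
\end{proof}

For $P>0$ let $V_P(A)=\max_{0\le p\le P}\av{L_p}_A$ and $G_P(A)=|A|\,V_P(A)$. The functions $V_P$ are continuous and increase to $V$. By compactness, their minima $v_P$ over admissible intervals increase to $v$.

\begin{lemma}[Uncrossing]
\label{lem:uncross}
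If the closed intervals $A,A'\subset(0,1)$ intersect, then
\[
G_P(A)+G_P(A')\ge G_P(A\cup A')+G_P(A\cap A').
\]
\end{lemma}

\begin{proof}
We may assume that neither interval contains the other. Let $p$ and $p'$ attain $V_P(A\cup A')$ and $V_P(A\cap A')$. By Lemma~\ref{lem:dual}, the function $L_{p'}-L_p=\int_p^{p'}r_\xi\dd\xi$ is monotone in $s$. Its average on $A\cap A'$ is nonnegative, so it is nonnegative on $A\setminus A'$ or on $A'\setminus A$. In the first case, bound $G_P(A)$ from below using $p'$, and $G_P(A')$ using $p$. The second case is symmetric.
\end{proof}

\subsection{Construction of nearly optimal controls}

Call $A=[x,y]$ \emph{regular} if $0<x<y<1$ and $\av{r(\cdot,1)}_A<0<\av{r(\cdot,0)}_A$. This is an open condition, and it forces $y>s_0$. For such an interval choose $U_A$ with $\av{r(s,U_A(s))}_A=0$, taking $U_A=u_p$ if $W>0$ and a constant if $W=0$. Then $U_A$ attains $V(A)$, and $r(s,U_A(s))$ is strictly increasing in $s$.

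Suppose that $b=\mu^2$ and $n=x$ at some time $t\ge2$, and let $\sigma$ be the ascent starting from $x$ at that time. The \emph{cycle with target $y$} is the following control:
\begin{enumerate}
\item apply $u=U_A(\sigma)$ until $b=\mu^{3/2}$;
\item apply $u=0$ until $b=\mu^2$ again.
\end{enumerate}

\begin{lemma}
\label{lem:cycle}
Uniformly for $A$ in a compact set of regular intervals, the cycle lasts $(|A|+o(1))/\mu$ and ends with $n=\Phi(y)+o(1)$. The integral of $c(1-n)+Wu^2/2$ over the cycle is $(|A|V(A)+o(1))/\mu$.
\end{lemma}

\begin{proof}
In the first phase $i=O(\mu^{3/2})$, so \eqref{eq:n} gives $n=\sigma+o(1)$. Since $r(x,U_A(x))<0$, there is $w$ such that $u\ge w$ and $n<s_w$ while $\sigma$ is in a fixed neighbourhood of $x$. By \eqref{eq:m}, $b=O(\mu^2)$ during that time, so the phase does not end there. Further on, as long as $\sigma$ stays away from $1$, \eqref{eq:int} and \eqref{eq:G2} give
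\[
\mu\ln b=\int_x^\sigma\frac{r(s,U_A(s))}{1-s}\dd s+o(1).
\]
The integral is negative for $x<\sigma<y$ and positive for $\sigma>y$. So the first phase ends with $n=y+o(1)$, and by then $q,z=o(1)$.

In the second phase $q$ and $z$ remain $o(1)$. Fix a small $h>0$. Since $y>s_0$, \eqref{eq:m} gives $m'\ge m/C$ until $m=h$. This takes time $O(|\ln\mu|)$ and changes $n$ by $O(h)+o(1)$. As $s$ is bounded below, the equation for $i/b$ puts this ratio between two positive constants. So $(n,i,b)$ now lies in a compact subset of $\mathcal D$ that depends only on $h$. There $\varphi$ is arbitrarily close to $\Phi(y)$ if $h$ is small.

By continuous dependence, the solution follows \eqref{eq:fast} for a bounded time, until $m\le h$ and $|n-\varphi|\le h$. Since $\Phi(y)<s_0$, \eqref{eq:m} then gives $m'\le-m/C$. Hence $b$ reaches $\mu^2$ after a further time $O(|\ln\mu|)$, while $n$ changes by $O(h)+o(1)$. As $h$ is arbitrary, the cycle ends with $n=\Phi(y)+o(1)$. The second phase lasts $o(1/\mu)$, which gives the other claims.
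\end{proof}

\begin{proposition}[Upper bound]
\label{prop:upper}
Let $s_0<y<\hat y$. From every positive state there is a control on $[0,\infty)$ with $\limsup_{T\to\infty}J_T/T\le V(M_y)+o(1)$.
\end{proposition}

\begin{proof}
We first apply $u=0$. Its endemic equilibrium has $s^*=s_0+O(\mu)$, and $i^*=b^*$ of exact order $\mu$. We use the Volterra-type function that is standard for cholera models \cite{SV,TW},
\[
\mathcal L=s-s^*\ln s+i-i^*\ln i+\frac{\alpha+\mu}d(b-b^*\ln b).
\]
With $(X_1,X_2,X_3,X_4)=(s/s^*,\,i/i^*,\,b/b^*,\,f(b)/f(b^*))$,
\[
\mathcal L'\le\omega z-\mu\frac{(s-s^*)^2}s+s^*f(b^*)\Bigl[\Bigl(4-\frac1{X_1}-\frac{X_1X_4}{X_2}-\frac{X_2}{X_3}-\frac{X_3}{X_4}\Bigr)+(X_4-1)\Bigl(1-\frac{X_3}{X_4}\Bigr)\Bigr].
\]
The first term in the bracket is nonpositive because the four fractions have product $1$. The second is nonpositive because $X_4$ lies between $1$ and $X_3$. Now $z$ is integrable and $\mathcal L$ is bounded below. So, along a sequence of times tending to infinity, the four fractions tend to $1$. Since $X_3/X_4=(K+b)/(K+b^*)$, the state then tends to the equilibrium.

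Once the state is close enough to it, we apply $u=1$. By \eqref{eq:m} with $w=1$, we reach $b=\mu^2$ in time $O(|\ln\mu|)$, with $n=s_0+o(1)$.

Choose $s_0=y_0<y_1<\dots<y_N=y$ so that every $[\Phi(y_{j-1}),y_j]$ is regular. For $j=1$ it suffices that $y_1<s_1$. For the other $j$ a fine subdivision of $[y_1,y]$ works, by Lemma~\ref{lem:feasible}. Perform cycles with targets $y_1,\dots,y_N,y,y,\dots$, each time taking for $x$ the current value of $n$. The error in Lemma~\ref{lem:cycle} is uniform in $x$, so errors do not accumulate: every cycle after the $N$th starts at $\Phi(y)+o(1)$. The claim follows from Lemma~\ref{lem:cycle}, the continuity of $V$ and \eqref{eq:cost}.
\end{proof}

\subsection{A lower bound for all controls}

A \emph{long sequence} is a sequence of values of $\mu$ and $\alpha_2$, positive initial states, horizons and controls such that, with $\tau=\mu T$,
\[
\mu\to0,\qquad\alpha_2\to0,\qquad\frac{\tau}{1+|\ln(i(0)b(0))|}\to\infty .
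\]

\begin{proposition}[Lower bound]
\label{prop:lower}
Along every long sequence, $\liminf J_T/T\ge v$.
\end{proposition}

\begin{proof}
\emph{Step 1: cutting the trajectory.} Let
\[
\mathcal E=\{t:\ n(t)\ge s_0-\sqrt\mu,\ \ \mu^2\le m(t)\le\sqrt\mu\}.
\]
Put $t_0=2$. Let $t_j$ be the first time in $\mathcal E\cap[t_{j-1}+\mu^{-3/4},T]$, or $T$ if there is none. The process ends at $t_N=T$, with $N\le\mu^{3/4}T+1$. Let $t_j^*=\min\{t_j,\,t_{j-1}+2\mu^{-3/4}\}$. We call $[t_{j-1},t_j^*]$ the \emph{active part} and $(t_j^*,t_j]$ the \emph{quiet part} of the $j$th piece.

We claim that $m\le\mu^2$ on the quiet part. If $\mu^2\le m\le\sqrt\mu$ and $t\notin\mathcal E$, then \eqref{eq:m} gives $m'\le-\sqrt\mu\,m/C$. So between $t_{j-1}+\mu^{-3/4}$ and $t_j$, the function $m$ can cross this band only downwards, and it does so in time $O(\mu^{-1/2}|\ln\mu|)$. By \eqref{eq:int}, it stays above the band for a time $O(\mu^{-1/2})$ at most. Both times are $o(\mu^{-3/4})$, which proves the claim.

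On the $j$th piece, let $\sigma$ be the ascent with $\sigma(t_j^*)=n(t_j^*)$. Let $A_j=[x_j,y_j]$ be its range, so that $|A_j|=\mu(t_j-t_{j-1})$. We have
\[
(n-\sigma)'=-\mu(n-\sigma)-\alpha i-\alpha_2q .
\]
On the quiet part, $q\le e^{-\varepsilon(t-t_j^*)}+C\mu^2$, so $0\le\sigma-n\le C(\mu+\alpha_2)$. In particular $n(t_j)\le y_j\le n(t_j)+o(1)$. On the active part, $0\le n-\sigma\le C\int_{t_{j-1}}^{t_j^*}(i+q)\dd t$, and for $j\ge2$
\begin{equation}
\label{eq:active}
0\le\alpha\int_{t_{j-1}}^{t_j^*}i\dd t\le n(t_{j-1})-x_j\le y_{j-1}-x_j .
\end{equation}
By \eqref{eq:int}, the active parts contribute $O(\mu^{-3/4}\tau)=o(T)$ to $\int|n-\sigma|$. Using \eqref{eq:int} once more,
\begin{equation}
\label{eq:close}
\int_2^T\bigl(|n-\sigma|+|s-\sigma|+b\bigr)\dd t=o(T).
\end{equation}

\emph{Step 2: no outbreak is deeper than the uncontrolled one.} On the active part of a piece with $j\ge2$, put
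\[
\tilde n(t)=n(t_{j-1})+2\mu^{1/4}-\alpha\int_{t_{j-1}}^ti .
\]
By \eqref{eq:n}, $n\le\tilde n\le n+o(1)$. Since $\varphi$ is a first integral of \eqref{eq:fast}, Lemma~\ref{lem:phi} gives
\begin{equation}
\label{eq:mono}
\frac{\mathrm d}{\mathrm dt}\varphi(\tilde n,i,b)=|\varphi_i|\bigl((\tilde n-i-s)f+(\mu+\delta u)i\bigr)\ge|\varphi_i|\,\delta ui\ge0 .
\end{equation}
As $t_{j-1}\in\mathcal E$, the initial value of $\varphi(\tilde n,i,b)$ is $\Phi(y_{j-1})+o(1)$, and $y_{j-1}\ge s_0-\sqrt\mu$. The final value is less than $\tilde n(t_j^*)=x_j+o(1)$. Write $\Phi^+(y)=\Phi(\max\{y,s_0\})$, a nonincreasing function. We have shown that, for some $\zeta_\mu\to0$ independent of $j$,
\begin{equation}
\label{eq:drop}
\Phi^+(y_{j-1})-\zeta_\mu\le x_j\le y_{j-1}.
\end{equation}

We now make the sequence of intervals cyclic. Replace $x_1$ by $s_0-\sqrt\mu$ and $y_N$ by $\max\{y_N,s_0\}$, and put $y_0=y_N$. Taking $\zeta_\mu\ge\sqrt\mu$, we have \eqref{eq:drop} for $j=1$ too. The original $x_1$ satisfies $2\ge1-x_1\ge1-n(2)\ge i(0)/C$. So these replacements change the durations by $o(\tau)$, and $\sum_j|A_j|=\tau+o(\tau)$.

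\emph{Step 3: the cost of a piece.} Fix $P$, let $p\in[0,P]$ attain $V_P(A_j)$, and apply Lemma~\ref{lem:growth} with $U=u_p$. The first-order condition for $\hat u=u_p(\sigma)$ gives, for every $u\in[0,1]$,
\[
c(1-\sigma)+\frac W2u^2+p\bigl(r(\sigma,\hat u)-\delta\hat\theta(u-\hat u)\bigr)\ge L_p(\sigma).
\]
For $j\ge2$ we have $\ln(b(t_j)/b(t_{j-1}))\le C|\ln\mu|$. In the first piece we omit the initial time, of order $1/\mu$ at most, during which $\sigma<s_0-\sqrt\mu$. Since $b'\ge-db$ and $b\le1$, the increment of $\ln b$ over the rest of that piece is at most $o(T)$. We integrate, use \eqref{eq:G1}, and sum over $j$. By \eqref{eq:close} and $N|\ln\mu|=o(T)$, the errors total $o(T)$. With \eqref{eq:cost} we obtain
\begin{equation}
\label{eq:sum}
\mu J_T\ge\sum_jG_P(A_j)-o(\tau).
\end{equation}

\emph{Step 4: rearrangement.} Whenever two intervals intersect and are not nested, replace them by their union and their intersection. This preserves the multiset of left endpoints and that of right endpoints, and hence the total duration and the total length. It strictly increases the sum of the squared lengths, so the procedure stops. We obtain intervals $C_1,\dots,C_N$, independent of $P$, any two of which are nested or disjoint.

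We claim that each $C_l=[x,y]$ satisfies
\begin{equation}
\label{eq:adm}
x\ge\Phi^+(y)-\zeta_\mu .
\end{equation}
Suppose not, and let $\nu$ be the number of $j$ with $x_j\le x$. For each such $j$, \eqref{eq:drop} gives $\Phi^+(y_{j-1})<\Phi^+(y)$, so $x_j\le y<y_{j-1}$. The number of intervals of the final family with left endpoint at most $y$ and right endpoint greater than $y$ is
\[
\#\{j:x_j\le y\}-\#\{j:y_j\le y\}=\#\{j:x_j\le y<y_{j-1}\}\ge\nu .
\]
Each of these intervals meets $C_l$ and is not contained in it, so it contains $C_l$. Together with $C_l$ itself, they give at least $\nu+1$ left endpoints not exceeding $x$. This contradiction proves \eqref{eq:adm}.

Thus every $C_l$ is within $o(1)$ of an admissible interval. By \eqref{eq:sum} and Lemma~\ref{lem:uncross},
\begin{equation}
\label{eq:lam}
\mu J_T\ge\sum_l|C_l|\,V_P(C_l)-o(\tau)\ge(v_P-o(1))\,\tau .
\end{equation}
It remains to let $P\to\infty$.
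\end{proof}

\subsection{Optimal cost and optimal controls}

\begin{theorem}[Long-run optimal cost]
\label{thm:value}
Fix the parameters of the slow demography limit, and let $v$ be given by \eqref{eq:v}. For every $\zeta>0$ there is $\mu_0>0$ with the following property. If $0<\mu\le\mu_0$, $0\le\alpha_2\le\mu_0$ and the initial state is positive, then
\[
\Bigl|\frac1T\inf_uJ_T(u)-v\Bigr|\le\zeta\qquad\text{for all sufficiently large }T .
\]
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:dual} and~\ref{lem:feasible}, $V(M_y)$ is continuous on $[s_0,\hat y]$ and infinite for $y>\hat y$. So $v=\inf_{s_0<y<\hat y}V(M_y)$, and Proposition~\ref{prop:upper} gives the upper bound. A failure of the lower bound would produce a long sequence contradicting Proposition~\ref{prop:lower}.
\end{proof}

The controls constructed above suspend quarantine during outbreaks. Under \eqref{eq:H}, every nearly optimal control must do essentially the same.

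\begin{theorem}[Structure of optimal controls]
\label{thm:structure}
In the setting of Theorem~\ref{thm:value}, assume \eqref{eq:H}. Then $v<v_{\rm eq}$. Moreover, there is $c_0>0$ such that, for every $\zeta>0$, there is $\mu_0>0$ with the following property. Let $0<\mu\le\mu_0$ and $0\le\alpha_2\le\mu_0$, let the initial state be positive, and let $T$ be sufficiently large. Then every control with $J_T(u)\le\inf J_T+\mu_0T$ satisfies:
\begin{enumerate}
\item the mean effort is bounded below: $\int_0^Tu^2\dd t\ge c_0T$;
\item the disease comes in short outbreaks: a set of times of measure at most $\zeta T$ carries at least the fraction $1-\zeta$ of $\int_0^TI\dd t$;
\item almost no case is quarantined:
\[
\int_0^T\delta uI\dd t\le\zeta\int_0^T\frac{\beta BS}{\kappa+B}\dd t .
\]
\end{enumerate}
In particular, if $\zeta$ is small, no such control is constant.
\end{theorem}

\begin{proof}
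The inequality $v<v_{\rm eq}$ is part of Lemma~\ref{lem:dom}. By Theorem~\ref{thm:value}, it suffices to prove the three properties along any long sequence with $J_T/T\to v$.

\emph{Effort.} Write $v=v(W)$. Hypothesis \eqref{eq:H} also holds for $2W$. So $v(2W)$ is attained on some $M_y$ with $s_0<y<1$, by a function $U$ that is not identically zero (Lemma~\ref{lem:feasible}). Using the same $U$ with weight $W$ shows that $v(W)<v(2W)$. Proposition~\ref{prop:lower}, applied with weight $2W$, now gives
\[
\liminf\frac W{2T}\int_0^Tu^2\dd t\ge v(2W)-v(W)>0 .
\]

\emph{Outbreaks.} We keep the notation of the proof of Proposition~\ref{prop:lower}. Give each $C_l$ the mass $|C_l|/\tau$. By \eqref{eq:adm} and \eqref{eq:lam}, every weak limit of these measures is a probability measure on admissible intervals under which each $V_P$ has mean at most $v$. By monotone convergence and Lemma~\ref{lem:dom}, it is supported on $\{M_y:y\in Y\}$. So the $C_l$ outside any neighbourhood of this set have total duration $o(\tau)$. Their total length is $o(\tau)$ too, since length never exceeds duration. As $\max Y<1$, \eqref{eq:n} and \eqref{eq:close} also give
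\begin{equation}
\label{eq:many}
\alpha\int_0^Ti\dd t=\sum_j(y_j-x_j)+o(\tau)\ge\tau/C .
\end{equation}

Fix $x^\dagger$ with $\max_Y\Phi<x^\dagger<s_0$. Call an interval, or an index $j$, \emph{deep} if its left endpoint is at most $x^\dagger$. All right endpoints are at least $s_0-\sqrt\mu$. So deep intervals have durations bounded below, and there are $O(\tau)$ of them. Let $\Psi$ be the inverse of the restriction of $\Phi$ to $[s_0,2]$. All but $o(\tau)$ of the deep $C_l=[x,y]$ have $y=\Psi(x)+o(1)$, and the $C_l$ that are not deep have total length $o(\tau)$. Since the rearrangement preserves endpoints,
\[
\sum_j(y_{j-1}-x_j)=\sum_{j\text{ deep}}\bigl(\Psi(x_j)-x_j\bigr)+o(\tau).
\]
By \eqref{eq:drop}, every term on the left is nonnegative, and $y_{j-1}\ge\Psi(x_j)-o(1)$ for deep $j$. Hence the other indices contribute $o(\tau)$ to the left side, and
\[
x_j=\Phi(y_{j-1})+o(1)
\]
for all but $o(\tau)$ of the deep indices. Call the deep indices with this property \emph{good}.

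By \eqref{eq:int}, \eqref{eq:active} and the bound $i\le\mu^2$ on the quiet parts, the integral of $i$ outside the good active parts is $o(\tau)$. The good active parts have total measure $O(\tau\mu^{-3/4})=o(T)$. With \eqref{eq:many}, this proves property~2.

\emph{Quarantined cases.} On a good active part, Step~2 shows that $\varphi(\tilde n,i,b)=x_j+o(1)$ throughout. By \eqref{eq:mono}, $\int|\varphi_i|ui\dd t=o(1)$ there. Fix $h>0$ and split this part into three sets.
\begin{itemize}
\item Where $i\ge h$, we have $b\ge h/C$ and $\tilde n-i>\varphi\ge1/C$. So $(\tilde n,i,b)$ lies in a compact subset of $\mathcal D$, on which $|\varphi_i|$ is bounded below. The integral of $ui$ over this set is $o(1)$.
\item Where $i<h$ and $b\ge\sqrt h$, we have $i\le\sqrt h\,b$. By \eqref{eq:int}, the integral of $i$ over this set is $O(\sqrt h)$.
\item Where $i<h$ and $b<\sqrt h$, the value $\Phi(\tilde n)$ is close to $x_j$. By Proposition~\ref{prop:Phi}, $\tilde n$ is within $e(h)+o(1)$ of $x_j$ or of $\Psi(x_j)$, where $e(h)\to0$ as $h\to0$. Since $\tilde n'=-\alpha i$, the integral of $i$ over this set is $O(e(h))+o(1)$.
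\end{itemize}
As $h$ is arbitrary, $\int ui\dd t=o(1)$ uniformly over the $O(\tau)$ good active parts. Therefore $\int_0^Tui\dd t=o(\tau)$. Finally,
\[
\int_0^Tsf\dd t=\int_0^T(\alpha+\mu+\delta u)i\dd t+O(1),
\]
so \eqref{eq:many} gives property~3. For a constant control, the same identity and property~3 give $u=O(\zeta)$, which contradicts property~1 when $\zeta$ is small.
\end{proof}

\section{Comparison with constant quarantine}
\label{sec:compare}

\subsection{Interrupting maximal quarantine}

We now ignore the cost of the control and ask how low the mean prevalence can be made.

\begin{theorem}[Sharp gain in prevalence]
\label{thm:paradox}
Assume $s_1<1$. In the slow demography limit, in the sense of Theorem~\ref{thm:value},
\[
\frac1{I^*(1)}\,\inf_u\frac1T\int_0^TI\dd t\ \longrightarrow\ \vartheta=\frac{\av{1-s}_{M_{\hat y}}}{1-s_1},
\qquad\text{and}\qquad
\frac1{4(1-\ln2)}<\vartheta<1 .
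\]
The infimum of $\vartheta$ over the parameters is $1/(4(1-\ln2))$.
\end{theorem}

\begin{proof}
For $W=0$ we have $v=c\min_{s_0\le y\le\hat y}\av{1-s}_{M_y}$. Let $x=\Phi(y)$ and $\bar s=\av s_{M_y}$. The weight $1/(1-s)$ is increasing and $\av{s-\bar s}_{M_y}=0$, so $(y-\bar s)^2/(1-y)\ge(\bar s-x)^2/(1-x)$. It follows that $(y-\bar s)/(1-y)\ge(\bar s-x)/(1-x)$. Since $|\Phi'|\le1$, the mean $\bar s$ is nondecreasing in $y$. The minimum is therefore attained at $\hat y$, and Theorem~\ref{thm:value} gives the limit $\vartheta$.

From now on $[x,y]=M_{\hat y}$, so that $\av{r(\cdot,1)}=0=r(s_1,1)$. Strict concavity in $s$ gives $\av s>s_1$, that is, $\vartheta<1$. Convexity in $\sqrt s$ gives $\av{\sqrt s}\le\sqrt{s_1}$. Hence
\begin{align*}
\frac1\vartheta\le\frac{1-\av{\sqrt s}^2}{\av{1-s}}
&=\frac{1+\av{\sqrt s}}{y-x}\int_x^y\frac{\mathrm ds}{1+\sqrt s}\\
&\le\int_0^1\frac{1+\sqrt y}{1+\sqrt{y\xi}}\dd\xi<\int_0^1\frac{2\dd\xi}{1+\sqrt\xi}=4(1-\ln2).
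\end{align*}
For sharpness take $\alpha+\delta=d$. Then $r(s,1)=\sqrt{kds}-d$, so $\av{\sqrt s}=\sqrt{s_1}$ and the first inequality is an equality. Let $\alpha\to0$ and $k\downarrow d$. Then $x<s_0\to0$ and $y>s_1\to1$, so $1/\vartheta\to4(1-\ln2)$.
\end{proof}

\subsection{Small oscillations}

In the optimal cycles, the infection falls to extremely low levels between outbreaks. The failure of constant quarantine does not depend on this. We show it by a sinusoidal perturbation, in the spirit of the frequency test of \cite{BFG}.

\begin{proposition}
\label{prop:small}
Let $0<w<1$ and $s_w<1$. Let $\alpha_2=0$, and let $\mu$ be sufficiently small. Arbitrarily close to the constant control $w$ and its endemic equilibrium, there is a periodic control with a periodic solution such that $I$ and $B$ have the same means as at the equilibrium, while the means of $u$ and $u^2$ are smaller than $w$ and $w^2$.
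\end{proposition}

\begin{proof}
At the equilibrium, $i^*=b^*$ is of exact order $\mu$. Put $a^*=\alpha+\mu+\delta w$ and $\nu^2=k\alpha i^*/(1+a^*/d)$. Prescribe
\[
b=b^*(1+h\cos\nu t),\qquad i=b+b'/d .
\]
Both have mean $i^*$. Let $n$ be the periodic solution of \eqref{eq:n}. Let $(Z,z)$ be the periodic solution of
\[
Z'=sf-(\alpha+\mu)i-(\varepsilon+\mu)(Z-i),\qquad z'=\varepsilon(Z-i)-(\omega+\mu)z,\qquad s=n-Z-z .
\]
Since $f=O(\mu)$, this linear system is exponentially stable, uniformly for small $\mu$. Set $q=Z-i$, $\xi=b'/b$, $H=ks(1-g)$ and
\[
\delta u=\frac{H}{1+\xi/d}-\alpha-\mu-\frac{i'}i .
\]
This defines a periodic solution of \eqref{eq:scaled} that is smooth in $h$ and equals the equilibrium at $h=0$. For small $h$ it is positive, and $0<u<1$.

In this proof, subscripts $1$ and $2$ denote the coefficients of $h$ and $h^2$. All first-order coefficients are sinusoids with mean zero, and
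\[
\xi_1=-\nu\sin\nu t,\qquad n_1=-\frac{\alpha i^*}\nu\sin\nu t+O(\mu),\qquad Z_1,z_1,f_1=O(\mu),\qquad f_2=O(\mu^2).
\]
The forcing of $(Z_2,z_2)$ is $s_1f_1+s^*f_2=O(\mu^{3/2})$, so $H_2=O(\mu^{3/2})$. By the choice of $\nu$,
\[
H_1=kn_1+O(\mu)=(1+a^*/d)\xi_1+O(\mu),\qquad\text{and hence}\qquad u_1=O(\mu).
\]
The functions $\xi$ and $i'/i$ have mean zero. So the mean of $\delta u_2$ is that of $H_2-H_1\xi_1/d+a^*\xi_1^2/d^2$, which is $-\nu^2/(2d)+O(\mu^{3/2})$. This is negative and of exact order $\mu$, whereas $u_1^2=O(\mu^2)$. Both $u_2$ and $2wu_2+u_1^2$ therefore have negative mean.
\end{proof}

\subsection{Permanent immunity}
\label{sec:perm}

Loss of immunity is necessary for these effects. In the next result no parameter is assumed small. For $\omega=0$, the equilibrium prevalence is
\[
I^*(w)=\frac1{\beta+\mu}\Bigl(\frac{\beta\Lambda}{\alpha+\mu+\delta w}-\frac{\mu\kappa d}\eta\Bigr)_+ .
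\]

\begin{proposition}
\label{prop:perm}
Let $\omega=0$. For each positive initial state there is $C$, depending also on the parameters, such that every control with mean $\bar u$ on $[0,T]$, $T\ge1$, satisfies
\[
\frac1T\int_0^TI\dd t\ge I^*(\bar u)-\frac CT,\qquad
\frac{J_T(u)}T\ge\Bigl(1+\frac\eta d\Bigr)I^*(\bar u)+\frac W2\bar u^2-\frac CT .
\]
\end{proposition}

\begin{proof}
Bars denote means on $[0,T]$. Integrate the equations for $\ln s$, $\ln b$ and $\ln i$. Since $s,i,b\le1$ and $f$ is concave,
\[
\overline{1/s}\le1+\frac{f(\bar b)}\mu+\frac CT,\qquad
\overline{i/b}\le1+\frac CT,\qquad
\overline{sf/i}\le\alpha+\mu+\delta\bar u+\frac CT .
\]
Also $\overline{b/f}=(K+\bar b)/\beta$. The four averaged functions have product $1$, so by H\"older's inequality the product of their means is at least $1$. This reads
\[
K+\Bigl(1+\frac\beta\mu\Bigr)\bar b\ge\frac\beta{\alpha+\mu+\delta\bar u}-\frac CT .
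\]
The means of $i$ and $b$ differ by $O(1/T)$, which gives the first claim. The second follows because $\overline{u^2}\ge\bar u^2$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have solved the long-run quarantine problem for the SIQRB model with waning immunity, in the limit of slow demography and rare deaths in quarantine. Under \eqref{eq:H}, a nearly optimal strategy lets an outbreak run freely and then postpones the next one by the rule \eqref{eq:up}. The reason is that quarantined patients eventually become susceptible again, so the mean prevalence is determined by the mean number of susceptibles. The bacterial reservoir makes the growth rate concave in that number. A fluctuating susceptible population can therefore be held at a higher mean than a steady one.

These are results about the model, and they are not advice to withhold treatment. In \eqref{eq:model} untreated patients never recover, and the infection cannot die out in finite time, however small it becomes. Our horizons are long compared with a human lifetime, so there is no conflict with the six-month computation of \cite{LST}. The Haiti parameters of \cite{LST} have $\mu/\alpha_1\approx0.0015$, $\mu/\omega\approx0.02$ and $\alpha_2/\varepsilon=0.0005$, which motivates the limit. Our threshold $\mu_0$ is not explicit, however, and we make no claim for those particular values. It remains open to locate the transition between constant and cyclic optimal quarantine away from the limit.

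\end{document}
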